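# Blackwell Prediction for Categorical Data with Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** With probability one, Lerche's generalised Blackwell algorithm predicts any fixed categorical sequence asymptotically as well as its most frequent category. We show that this can be done with a nondecreasing number $b(n)$ of random bits up to time $n$ if and only if $\sum 2^{-b(n)}/n<\infty$. We also find the exact condition for every regular almost sure rate, down to the rate of the iterated logarithm. Procedures which, like Lerche's, never beat the most frequent category obey a different, stronger condition.

## 1 Introduction and Background

A sequence $x_1,x_2,\dots$ in $D=\{0,\dots,d-1\}$, $d\ge2$, is fixed in advance and revealed term by term. Before $x_n$ is shown, a guess $Y_n\in D$ is made. Write $\overline x_n$ for the vector of relative frequencies and $\overline\gamma_n$ for the proportion of correct guesses. Lerche [8] represents the state by the point $v_n=\overline x_n+\overline\gamma_n\mathbf 1_d$ of a prism, with the target set

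$$\mathcal S_d=\{q+\gamma\mathbf 1_d \mid q \text{ a probability vector},\ \max\nolimits_l q^{(l)}\le\gamma\le1\}.$$

He constructs a randomisation rule and deduces from Blackwell's theorem [1] that, for every sequence,

$$\operatorname{dist}(v_n,\mathcal S_d)\to0\quad\text{with probability one.}\tag{1.1}$$

His rule makes a fresh random draw at each step. Some randomness is needed, since a deterministic predictor is always wrong on a suitable sequence (see Cover [2]). We determine how far the randomness can be reduced.

Suppose that the first $n$ guesses may use $b(n)$ coin tosses in total. Then (1.1) can be achieved exactly when $\sum 2^{-b(n)}/n$ converges. So slightly more than $\log_2\log n$ tosses suffice, and $\log_2\log n$ do not.

Next we ask for $\operatorname{dist}(v_n,\mathcal S_d)=O(\varepsilon(n))$ almost surely, where $\varepsilon$ is regular in the sense of Section 3.1. If $2^{-b(n)}/\varepsilon(n)$ is nonincreasing up to constant factors, our criterion reads

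$$\sum_n\frac{2^{-b(n)}}{n\,\varepsilon(n)\log(1/\varepsilon(n))}<\infty.\tag{1.2}$$

Theorem 3.2 gives a form which needs no such monotonicity.

The logarithm in (1.2) is connected with a feature of Lerche's algorithm: its state never enters the interior of $\mathcal S_d$ [8, Remarks 2.2]. For procedures with this feature, the exact criterion is (1.2) *without* the logarithm. To gain the logarithm, we arrange that data which harm some outcomes of the coins push most other outcomes into the interior. This protects those outcomes for a long time.

Section 2 contains the construction. Section 3 states the results and proves first the lower and then the upper bounds.

The closest earlier work concerns a fixed number of rounds. In Hannan's method [4], a single random perturbation can be reused without changing the expected regret on a fixed sequence; see Kalai and Vempala [6]. Kalyanaraman and Umans [7] gave a randomness-efficient version of the multiplicative weights method. I know of no earlier exact criterion for almost sure convergence. It is essential that the data are fixed: against an opponent who reacts to past moves, sublinear entropy is asymptotically worthless (Neyman and Okada [9]).

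Three ingredients of the construction are borrowed. They are entropic regularisation (see [10]), Graham's greedy assignment [3], and the use of many light items to correct an imbalance of heavy ones, as in Spencer's work on the liar game [11].

We write $e_l$ for the unit vectors, $\mathbf 1_d=(1,\dots,1)$, $y^+$ for the coordinatewise positive part, and $\mathbf 1_U$ for the indicator vector of a set $U$. Logarithms without a base are natural.

## 2 The Construction of the Prediction Procedures

### 2.1 The Prism and the Target Probabilities

Let $G_n=n\overline\gamma_n$, and let $\rho_n=n\max_l\overline x_n^{(l)}-G_n$ be the regret. Then

$$\rho_n^+/n\le\operatorname{dist}(v_n,\mathcal S_d)\le\sqrt d\,\rho_n^+/n.\tag{2.1}$$

The right inequality holds because $v_n+(\rho_n^+/n)\mathbf 1_d\in\mathcal S_d$. For the left one, note that $u_l=\frac2d\mathbf 1_d-e_l$ is a unit vector. For $v=q+\gamma\mathbf 1_d$ we have $\frac2d-\langle v,u_l\rangle=q^{(l)}-\gamma$, which is nonpositive on $\mathcal S_d$.

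A *budget* is a nondecreasing sequence $b(n)$ of nonnegative integers. Let $\xi=(\xi_1,\xi_2,\dots)$ be independent fair bits. In a *$b$-procedure*, $Y_n$ is a function of $n$, of $x_1,\dots,x_{n-1}$ and of $\xi_1,\dots,\xi_{b(n)}$. The procedure is *exterior* if $\rho_n\ge0$ for all $n$, all data and all values of the bits.

In the coordinates $q-\gamma\mathbf 1_d$, Lerche's rule chooses probabilities proportional to the positive coordinates. This is the regret matching of Hart and Mas-Colell [5]. We apply it to expected successes, so that it produces deterministic *target probabilities* $p_n$. Put

$$R_n=\sum_{t\le n}\big(e_{x_t}-p_t^{(x_t)}\mathbf 1_d\big).$$

Let $p_{n+1}=R_n^+/\|R_n^+\|_1$ if $R_n^+\ne0$. Otherwise let $p_{n+1}$ be uniform on $\{l\mid R_n^{(l)}=0\}$.

This is well defined, because some coordinate of $R_n$ is always nonnegative. Indeed, if the next outcome has positive target probability, its coordinate is nonnegative and does not decrease. If it has probability zero, no coordinate decreases.

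The increment $\Delta=R_{n+1}-R_n$ is orthogonal to $R_n^+$. Hence $\|R_{n+1}^+\|_2^2\le\|R_n^++\Delta\|_2^2\le\|R_n^+\|_2^2+d$, and $0\le\max_lR_n^{(l)}\le\sqrt{dn}$. For any guesses $Y_t$ this says that

$$0\le\rho_n-\sum_{t\le n}\big(p_t^{(x_t)}-\mathbf 1_{\{Y_t=x_t\}}\big)\le\sqrt{dn}.\tag{2.2}$$

It remains to imitate the target probabilities with few bits.

### 2.2 The Splitting Rule

We work in a block of $T$ steps, numbered $1,\dots,T$. The bits available in the block have $K$ possible values, called *seeds*. At each step we compute from the past data a guess $Y_t(j)$ for every seed $j=1,\dots,K$. The procedure announces the guess of the seed that was drawn.

Put $B=4d$. We use an integer $M$ and numbers $\theta>0$ and $\delta\in(0,1]$ such that, with $\lambda=\log(2/\delta)$,

$$\max(8B,\,4\delta K)\le M\le K,\qquad M\theta\ge8BT,\qquad\theta^2\ge8T\lambda.\tag{2.3}$$

Each seed has a *deficit* $Z_t(j)$, with $Z_0(j)=0$. While the seed is *running*,

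$$Z_t(j)-Z_{t-1}(j)=p_t^{(x_t)}-\mathbf 1_{\{Y_t(j)=x_t\}}.$$

All seeds are running at the start. Once a seed is *stopped*, its deficit stays constant and it guesses $0$ for the rest of the block.

To *split* a set of seeds with nonnegative weights of sum $W$, give category $l$ the free space $p_t^{(l)}W$. Take the seeds in order of decreasing weight. Assign each to a category with the largest free space, and subtract its weight from that space. The assigned category is the guess of the seed.

The weights come from a compact convex set $\mathcal W$ of probability vectors in $\mathbb R^J$ which contains the uniform vector. Let $H(w)=\sum_jw_j\log(Jw_j)$ and $\eta=\sqrt{2\lambda/T}$. For $y\in\mathbb R^J$, let $w(y)$ maximise $\langle w,y\rangle-H(w)/\eta$ over $\mathcal W$.

**Definition 2.1.** The block rule has two versions.

**Case 1.** Let $J=2K$, and let $\mathcal W$ consist of the probability vectors with all entries at most $1/M$. At step $t$ put $w=w((Z_{t-1},-Z_{t-1}))$ and $\omega_j=w_j-w_{K+j}$. Split the running seeds with $\omega_j\ge0$ and those with $\omega_j<0$ separately, using the weights $|\omega_j|$. Stop seed $j$ as soon as $|Z_t(j)|>\theta$.

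**Case 2.** Thresholds $h(j)\ge2\theta$ are given at the start of the block. Let $J=K$, and let $\mathcal W$ consist of the probability vectors of the form

$$w=\pi+\nu,\qquad\pi,\nu\ge0,\qquad\max_j\pi_j\le\frac{\|\nu\|_1}{B},\qquad\max_j\nu_j\le\frac{\|\nu\|_1}{M}.\tag{2.4}$$

At step $t$ split the running seeds using the weights $w(Z_{t-1})$. Stop seed $j$ as soon as $Z_t(j)>h(j)$.

**Remarks 2.2.**

1) The constraints (2.4) are linear in $(\pi,\nu)$, so $\mathcal W$ is compact and convex. It contains the uniform vector because $M\le K$.

2) Condition (2.4) allows heavy seeds only together with a reserve $\nu$ spread over many seeds. The reserve makes an accurate split possible.

3) For fixed data, the whole array $(Z_t(j))$ is nonrandom. Only the index of the drawn seed is random.

## 3 The Convergence Results

### 3.1 Main Results

Throughout, $d\ge2$ and $b$ is a budget.

**Theorem 3.1.** *If $\sum_n2^{-b(n)}/n<\infty$, some exterior $b$-procedure satisfies (1.1) for every sequence. If the series diverges, then for every $b$-procedure there is a 0-1 sequence such that, for all values of the bits,*

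$$\liminf\overline\gamma_n=0\qquad\text{and}\qquad\limsup\operatorname{dist}(v_n,\mathcal S_d)\ge\tfrac12 .$$

A sequence $\varepsilon(n)\in(0,\frac12]$ is a *regular rate* if

- $\varepsilon(n)$ is nonincreasing and tends to $0$,
- $\sqrt n\,\varepsilon(n)$ is nondecreasing,
- $\liminf\varepsilon(n)\sqrt{n/\log\log n}>0$.

A procedure *attains* $\varepsilon$ if there is a constant $C$ such that, for every sequence, $\limsup\operatorname{dist}(v_n,\mathcal S_d)/\varepsilon(n)\le C$ almost surely. It *misses* $\varepsilon$ if there is a 0-1 sequence for which this upper limit is almost surely infinite. Put

$$\beta(n)=\frac{2^{-b(n)}}{\varepsilon(n)},\qquad n_1=1,\quad n_{k+1}=\Big\lceil\frac{n_k}{\varepsilon(n_k)}\Big\rceil,\qquad\beta_k^*=\max_{n_k\le n<n_{k+1}}\beta(n).$$

**Theorem 3.2.** *Let $\varepsilon$ be a regular rate. If $\sum_k\beta_k^*<\infty$, some $b$-procedure attains $\varepsilon$. Otherwise every $b$-procedure misses $\varepsilon$.*

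**Theorem 3.3.** *Let $\varepsilon$ be a regular rate. If $\sum_n\beta(n)/n<\infty$, some exterior $b$-procedure attains $\varepsilon$. Otherwise every exterior $b$-procedure misses $\varepsilon$.*

**Remarks 3.4.**

1) If $\beta$ is within constant factors of a nonincreasing sequence, then $\sum\beta_k^*<\infty$ is equivalent to (1.2). Indeed, for $n_k\le n<n_{k+1}$ we have $\varepsilon(n_k)^{3/2}\le\varepsilon(n)\le\varepsilon(n_k)$. So the sum of $1/(n\log(1/\varepsilon(n)))$ over this range lies between two positive constants.

2) Let $c\ge0$. For large $n$, let $b(n)$ be the integer part of the expression in the table.

| Goal | Number of bits | Possible exactly for |
|---|---|---|
| convergence | $\log_2\log n+c\log_2\log\log n$ | $c>1$ |
| rate $n^{-\alpha}$, $0<\alpha<\frac12$ | $\alpha\log_2n+c\log_2\log\log n$ | $c>1$ |
| rate $\sqrt{(\log\log n)/n}$ | $\frac12\log_2n+c\log_2\log\log n$ | $c>\frac12$ |

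For exterior procedures, the last two rows hold after $\log_2\log n$ is added to the number of bits.

3) No amount of randomness gives a rate of smaller order than the last one. Take fair coin tosses as data. Guesses outside $\{0,1\}$ may be replaced by $0$ without loss, and then the successes are again fair coin tosses. Since $\rho_n\ge n/2-G_n$, the claim follows from the law of the iterated logarithm and Fubini's theorem.

4) The proofs of the negative statements work for any joint law of the bits. Thus biased or dependent coins do not help.

We write $\psi(n)=n\varepsilon(n)$. By (2.1), the rate $\varepsilon$ for the distance corresponds to the rate $\psi$ for $\rho_n^+$. The sequence $\psi(n)/\sqrt n$ is nondecreasing and unbounded. Consequently

$$\sum_{m\le i}\psi(2^m)\le4\psi(2^i),\qquad\beta(n')\le\sqrt2\,\beta(n)\quad\text{for }n\le n'\le2n.\tag{3.1}$$

By the second inequality, the series $\sum\beta(n)/n$, $\sum\beta(2^i)$ and $\sum\beta(4^i)$ converge or diverge together.

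### 3.2 Three Lemmas

The first lemma serves the lower bounds. For 0-1 data put $Q_n=n/2-G_n$, so that $\rho_n\ge Q_n$.

**Lemma 3.5.** *Let $m$ deterministic predictors with nonnegative masses be given, and let $h$ be a positive integer. Any finite 0-1 sequence has a 0-1 continuation of at most $2mh$ steps with the following property. For predictors carrying at least half of the total mass, $Q$ rises at some time by $h$ above its value at the start of the continuation.*

**Proof:** Initially all predictors are active. Before each step, remove those whose $Q$ has risen by $h$. If the number left is even and positive, also discard a lightest one. Finish when none is active.

At each step the number $a$ of active predictors is odd. Choose an outcome in $\{0,1\}$ which at most $(a-1)/2$ of them guess. Each $Q$ changes by $\pm\frac12$, and the sum over the active predictors grows by at least $\frac12$. The net gain of each predictor while active is at most $h$. So there are at most $2mh$ steps.

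After each discard, and before the next one, some predictor reaches the gain $h$. It is at least as heavy as the discarded one. Hence the discarded predictors carry at most half of the mass. $\square$

The other two lemmas serve the upper bounds. The first of them is the standard inequality for entropic regularisation, in the notation of Section 2.2.

**Lemma 3.6.** *Assume (2.3). Let $t\le T$ and $y_0=0$. Suppose that for $s=1,\dots,t$*

$$\|y_s-y_{s-1}\|_\infty\le1\qquad\text{and}\qquad\langle w(y_{s-1}),y_s-y_{s-1}\rangle\le B/M.$$

*Then $\langle w,y_t\rangle\le\theta$ for every $w\in\mathcal W$ with $J\max_jw_j\le2/\delta$.*

**Proof:** Let $\Lambda(y)=\max_{w\in\mathcal W}\{\langle w,y\rangle-H(w)/\eta\}$, so that $\Lambda(0)=0$. By Pinsker's inequality, $H$ is 1-strongly convex with respect to $\|\cdot\|_1$. Thus for $w\in\mathcal W$

$$\langle w,y\rangle-H(w)/\eta\le\Lambda(y)-\|w-w(y)\|_1^2/(2\eta).$$

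If $\|z\|_\infty\le1$, we also have $\langle w,z\rangle\le\langle w(y),z\rangle+\|w-w(y)\|_1$. Adding and maximising over $w$ gives

$$\Lambda(y+z)\le\Lambda(y)+\langle w(y),z\rangle+\eta/2.$$

For $w$ as in the statement, $H(w)\le\lambda$. Therefore

$$\langle w,y_t\rangle\le\frac\lambda\eta+\frac{\eta T}2+\frac{BT}M=\sqrt{2T\lambda}+\frac{BT}M\le\frac\theta2+\frac\theta8.\qquad\square$$

**Lemma 3.7.** *Let seeds of total weight $W$ and largest weight $w^*$ be split, and let $\tau>0$. Suppose that $w^*\le\tau$, or that the seeds of weight at most $\tau$ together weigh at least $d\,w^*$. Then the weight assigned to each category $l$ differs from $p_t^{(l)}W$ by at most $d\tau$.*

**Proof:** The free spaces always add up to the weight not yet assigned. When a seed heavier than $\tau$ is assigned, this sum is at least $d\,w^*$. So the largest free space is at least $w^*$, and it remains nonnegative. When any other seed is assigned, the largest free space is nonnegative, and it remains at least $-\tau$. At the end, all free spaces are at least $-\tau$ and their sum is $0$. $\square$

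### 3.3 Proof of the Lower Bounds

Fix a $b$-procedure. A *cell of level $a$* is the set of bit sequences with a prescribed beginning of length $a$. On a cell of level $b(t)$, the procedure is deterministic up to time $t$. We build the data in consecutive *sweeps* $r=1,2,\dots$. The construction uses the procedure, but not the realised bits.

**Proof for Theorem 3.1:** In sweep $r$ put $A=2^r$, and first pad the data with zeros to a length which is a power of $A$. Since $b$ is nondecreasing, $\sum_j2^{-b(A^j)}=\infty$.

To extend the data from length $A^{j-1}$ to length $A^j$, choose a cell of level $b(A^j)$ disjoint from those already chosen in this sweep. Choose the outcomes in $\{0,1\}$ so that all new guesses on this cell are wrong. On the cell, $\overline\gamma_{A^j}\le2^{-r}$.

The chosen cells are disjoint and the series diverges. So after finitely many extensions no further cell is available. Then the chosen cells cover all bit sequences, and the sweep ends. Hence $\liminf\overline\gamma_n=0$ for every $\xi$. Since $\max_l\overline x_n^{(l)}\ge\frac12$, the second assertion follows from (2.1). $\square$

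**Proof for Theorems 3.2 and 3.3:** We first find times $t_1<t_2<\cdots$ with $\sum_j\beta(t_j)=\infty$ and the following property.

(P) Every 0-1 sequence of length $t_{j-1}$ has a 0-1 extension, possibly empty, to a length $t\le t_j/2$ at which $Q_t\ge-\psi(t_j)$ for all $\xi$.

For Theorem 3.2, choose $s_k\in[n_k,n_{k+1})$ with $\beta(s_k)=\beta_k^*$. Let $(t_j)$ be the subsequence of $(s_k)$ given by a residue class of $k$ modulo 3 on which the series diverges. Since $n_k/n_{k-2}\ge\varepsilon(n_{k-2})^{-2}$,

$$\psi(s_k)\ge\psi(n_k)\ge\psi(n_{k-2})\sqrt{n_k/n_{k-2}}\ge n_{k-2}>s_{k-3}.$$

Thus $t_{j-1}\le\psi(t_j)\le t_j/2$, and the empty extension satisfies (P).

For Theorem 3.3, take $t_j=4^j$. Append to the given sequence its complement. At time $t=t_j/2$, zeros and ones are equally frequent. So $Q_t=\rho_t$, which is nonnegative because the procedure is exterior.

The rest of the argument is the same in both cases. Start with $t_1$ zeros. Stage $j$ extends the data from length $t_{j-1}$ to length $t_j$, and each sweep consists of consecutive stages. During sweep $r$ we keep a set $O$ of bit sequences. At the start of the sweep it contains all of them. At stage $j$ it is a union of cells of level $b(t_j)$. Put

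$$h=\lceil(r+1)\psi(t_j)\rceil,\qquad m_j=\lfloor t_j/(4h)\rfloor.$$

Select the $m_j$ most probable cells of level $b(t_j)$ in $O$, or all of them if there are fewer. Their total probability is at least $P(O)\min(1,m_j2^{-b(t_j)})$.

Extend the data according to (P). Then apply Lemma 3.5 to the selected cells, with their probabilities as masses. This takes at most $t_j/2$ further steps. Fill up with zeros to length $t_j$. On each cell which gains $h$, there is a time $n\in(t_{j-1},t_j]$ with

$$\rho_n\ge Q_n\ge h-\psi(t_j)\ge r\psi(n).\tag{3.2}$$

Remove these cells from $O$. This multiplies $P(O)$ by at most $1-\frac12\min(1,m_j2^{-b(t_j)})$.

For fixed $r$ and $j\to\infty$ we have $m_j2^{-b(t_j)}\sim\beta(t_j)/(4(r+1))$, and these numbers have infinite sum. Hence $P(O)\le2^{-r}$ after finitely many stages. At that point the next sweep begins.

By the Borel–Cantelli lemma, almost every $\xi$ satisfies (3.2) in all but finitely many sweeps. Thus $\limsup\rho_n/\psi(n)=\infty$ almost surely. $\square$

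### 3.4 Proof of the Upper Bounds

We need two properties of the block rule. Both hold under (2.3), for all data.

**Fact 1.** In Case 1, fewer than $M$ seeds are stopped.

**Fact 2.** In Case 2, put $L(j)=(Z_T(j)-\theta)^+$ and $g=\frac1B\sum_jL(j)$. Suppose that at least $\delta K$ seeds have $L(j)>0$. Then $g\le\theta+T$, and $Z_T(j)\le\theta-g$ for all but at most $M$ seeds.

Fact 2 is the source of the logarithm in (1.2). Up to the tolerance $\theta$ and at most $M$ exceptions, *each* seed gains a fixed fraction of the *total* loss of all seeds.

**Proof of Fact 1:** Put $y_t=(Z_t,-Z_t)$. All weights $|\omega_j|$ are at most $1/M$. Lemma 3.7 with $\tau=1/M$, applied to each of the two groups, gives $\langle w(y_{t-1}),y_t-y_{t-1}\rangle\le2d/M\le B/M$.

If $M$ seeds were stopped, $M$ coordinates of $y_T$ would exceed $\theta$. The uniform vector on these coordinates lies in $\mathcal W$ and has $J\max_jw_j=2K/M\le2/\delta$. This contradicts Lemma 3.6. $\square$

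**Proof of Fact 2:** Consider a step before which at most $M/4$ seeds are stopped. Write its weight vector as $w=\pi+\nu$ according to (2.4), and put $\tau=4/M$. Fewer than $M/4$ seeds are heavier than $\tau$. So the running seeds of weight at most $\tau$ together weigh at least

$$\|\nu\|_1-\frac M2\cdot\frac{\|\nu\|_1}M=\frac{\|\nu\|_1}2.$$

Since $\max_jw_j\le2\|\nu\|_1/B=\|\nu\|_1/(2d)$, Lemma 3.7 applies. It gives $\langle w,Z_t-Z_{t-1}\rangle\le d\tau=B/M$.

Let $t$ be the first time at which more than $M/4$ seeds are stopped, or $t=T$ if there is no such time. Lemma 3.6 applies up to time $t$. For sets of seeds $U,V$ with $|U|\ge\delta K$ and $|V|=M$, the vector

$$w=\frac{\mathbf 1_U+(B/M)\mathbf 1_V}{|U|+B}$$

has the form (2.4), and $K\max_jw_j\le2K/|U|\le2/\delta$. Hence $\langle w,Z_t\rangle\le\theta$, that is,

$$\sum_{j\in U}\big(Z_t(j)-\theta\big)\le B\Big(\theta-\frac1M\sum_{j\in V}Z_t(j)\Big)\le B(\theta+T).\tag{3.3}$$

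Suppose that more than $M/4$ seeds are stopped at time $t$. As $M/4\ge\delta K$, we may take them as $U$. Their deficits exceed $2\theta$, so the left side of (3.3) exceeds $M\theta/4$. By (2.3), $M\theta/4\ge B(\theta+T)$, a contradiction. Thus $t=T$.

Now take $U=\{j\mid L(j)>0\}$, and let $V$ consist of $M$ seeds with the largest deficits. The left side of (3.3) equals $Bg$. So $g\le\theta+T$, and the mean deficit on $V$ is at most $\theta-g$. No deficit outside $V$ exceeds this mean. $\square$

We now join the blocks. Block $i$ consists of the times $2^i<n\le2^{i+1}$ and has the parameters

$$T_i=2^i,\quad K_i=2^{b(T_i)},\quad\delta_i=i^{-2},\quad\theta_i=C_0\psi(T_i),\quad M_i=\Big\lceil\frac{8B}{\varepsilon(T_i)}+4\delta_iK_i\Big\rceil.$$

Its drawn seed is $(\xi_1,\dots,\xi_{b(T_i)})$, so earlier bits are reused. By regularity, we can fix $C_0\ge1$ such that $\theta_i^2\ge8T_i\log(2i^2)$ for large $i$. Moreover,

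$$M_i/K_i\le9B\,\beta(T_i)+4i^{-2}.\tag{3.4}$$

The right side tends to $0$ under the convergence condition of either Theorem 3.2 or Theorem 3.3. So there is an $i_0$ such that (2.3) holds and $\theta_i\le T_i$ for all $i\ge i_0$. Before block $i_0$ we always guess $0$.

**Proof for Theorem 3.3:** Use Case 1 in each block, and fix the data. By Fact 1 and (3.4), the probabilities that the drawn seed is stopped are summable. So almost surely it is stopped in only finitely many blocks. By (2.2) and (3.1),

$$\limsup_n\ \max_{m\le n}|\rho_m|/\psi(n)\le4C_0\quad\text{almost surely}.$$

To obtain an exterior procedure, simulate this one and define new guesses $Y'_n$ with regret $\rho'_n$, where $\rho'_0=0$. If $\rho'_{n-1}=0$, let $Y'_n$ be the least of the most frequent categories so far. Otherwise let $Y'_n=Y_n$.

The integer $\rho'$ changes by at most $1$ per step and cannot decrease from $0$. So the new procedure is exterior. If $\rho'_n>0$ and $m$ is the last zero of $\rho'$ before $n$, then

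$$\rho'_n=1+\rho_n-\rho_{m+1}\le1+2\max_{s\le n}|\rho_s|.$$

Thus the new procedure attains $\varepsilon$. $\square$

**Proof for Theorem 3.1:** Choose a nonincreasing null sequence $\varepsilon_0(n)\in(0,\frac12]$ such that $\sum2^{-b(n)}/(n\varepsilon_0(n))<\infty$. Then $\varepsilon(n)=\max_{m\le n}\varepsilon_0(m)(m/n)^{1/4}$ is a regular rate with $\varepsilon\ge\varepsilon_0$. Apply Theorem 3.3. $\square$

**Proof for Theorem 3.2:** Use Case 2 in each block. Write $Z_i$ and $L_i$ for the final quantities $Z_{T_i}(j)$ and $L(j)$ of block $i$, regarded as functions of $\xi$. Write $g_i$ for the number $g$ of that block. Define *credits* $c_i$ and thresholds $h_i$ by

$$c_{i_0}=0,\qquad h_i=c_i+2\theta_i,\qquad c_{i+1}=(c_i+2\theta_i-Z_i)^+.\tag{3.5}$$

The threshold $h_i$ depends only on the earlier data and on the seed of block $i$. So this defines a $b$-procedure.

Fix the data. Then $g_i$ is nonrandom, and $\mathbb E L_i=Bg_i/K_i$. Fix $k$ with $n_k\ge2^{i_0}$, and put

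$$\varepsilon_*=\varepsilon(n_k),\qquad I_k=\{i\mid n_k\le2^i<n_{k+1}\}.$$

For $i\in I_k$ we have $T_i<n_k/\varepsilon_*$, so $|I_k|\le1+\log_2(1/\varepsilon_*)$. We claim that

$$P(\text{the drawn seed is stopped in some block of }I_k)\le47B\,\beta_k^*+4\sum_{i\in I_k}i^{-2}.\tag{3.6}$$

*Classification of the blocks.* Go through $I_k$ in increasing order. Let $a_i$ be the value of $g$ in the last special block of $I_k$ before $i$, or $0$ if there is none. Call block $i$

- *quiet* if fewer than $\delta_iK_i$ seeds have $L_i>0$,
- *special* if it is not quiet and $g_i>(a_i+\theta_i)/\sqrt{\varepsilon_*}$,
- *ordinary* otherwise.

This classification is nonrandom. Since $\theta_i\ge\psi(n_k)=n_k\varepsilon_*$, the $r$-th special block has $g_i>n_k\varepsilon_*^{1-r/2}$. By Fact 2 it also has $g_i\le2T_i\le n_k\varepsilon_*^{-2}$. Hence there are at most five special blocks.

*An exceptional event.* Let $X$ be the event that $L_i>0$ in some quiet block of $I_k$, or that $Z_i>\theta_i-g_i$ in some special block of $I_k$. By Fact 2 and (3.4),

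$$P(X)\le45B\,\beta_k^*+4\sum_{i\in I_k}i^{-2}.$$

*Stops outside $X$.* Suppose that $\xi\notin X$ is stopped in block $i\in I_k$. Then $Z_i>c_i+2\theta_i$, so this block is ordinary and $L_i>c_i+\theta_i$.

Let $i'$ be the block following the last special block of $I_k$ before $i$. If there is no such special block, let $i'=\min I_k$. By (3.5) and the definition of $X$, we have $c_{i'}\ge a_i$. Also, (3.5) gives $c_{m+1}\ge c_m-L_m$ for every $m$. Therefore

$$\sum_{m=i'}^iL_m>a_i+\theta_i.$$

In this range no block is special, quiet blocks contribute nothing, $a_m=a_i$, and $\theta_m\le\theta_i$. It follows that

$$F:=\sum_{m\in I_k\text{ ordinary}}\frac{L_m}{a_m+\theta_m}>1.$$

The expectation of one term of $F$ is

$$\frac{Bg_m}{K_m(a_m+\theta_m)}\le\frac B{K_m\sqrt{\varepsilon_*}}=\frac{B\,\beta(T_m)\,\varepsilon(T_m)}{\sqrt{\varepsilon_*}}\le B\,\beta_k^*\sqrt{\varepsilon_*}.$$

Since $\sqrt{\varepsilon_*}\,(1+\log_2(1/\varepsilon_*))\le2$, Markov's inequality gives $P(F>1)\le2B\beta_k^*$. This proves (3.6).

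*Conclusion.* The bounds (3.6) are summable in $k$. So almost surely there is an $i_1$ such that the drawn seed is not stopped in any block $i\ge i_1$. In these blocks the positive part in (3.5) has no effect, and the deficit never exceeds $h_i$. For $n$ in block $i\ge i_1$, telescoping (3.5) and using (3.1) gives

$$\sum_{2^{i_1}<t\le n}\big(p_t^{(x_t)}-\mathbf 1_{\{Y_t=x_t\}}\big)\le c_{i_1}+2\sum_{m=i_1}^i\theta_m\le c_{i_1}+8C_0\psi(n).$$

By (2.1) and (2.2), $\limsup\operatorname{dist}(v_n,\mathcal S_d)/\varepsilon(n)\le8C_0\sqrt d$ almost surely. $\square$

## References

[1] D. Blackwell, An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6 (1956), 1–8.

[2] T. M. Cover, Behavior of sequential predictors of binary sequences. *Trans. Fourth Prague Conference on Information Theory* (Prague, 1965), 263–272.

[3] R. L. Graham, Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17 (1969), 416–429.

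[4] J. Hannan, Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games III* (1957), 97–139.

[5] S. Hart and A. Mas-Colell, A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68 (2000), 1127–1150.

[6] A. Kalai and S. Vempala, Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71 (2005), 291–307.

[7] S. Kalyanaraman and C. Umans, Algorithms for playing games with limited randomness. *Proc. European Symposium on Algorithms* (2007).

[8] H. R. Lerche, Blackwell prediction for categorical data. arXiv:1102.2729 (2011).

[9] A. Neyman and D. Okada, Repeated games with bounded entropy. *Games Econom. Behav.* 30 (2000), 228–247.

[10] S. Shalev-Shwartz, Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4 (2012), 107–194.

[11] J. Spencer, Ulam's searching game with a fixed number of lies. *Theoret. Comput. Sci.* 95 (1992), 307–321.
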